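# Estimating Broad-Sense Heritability at the Narrow-Sense Sample Size via the Linear Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $p$ independent markers, narrow-sense heritability can be estimated from $n\gg\sqrt p$ unrelated individuals, while the usual estimators of $j$-locus interaction variance need $n\gg p^{j/2}$. We show that when genetic values are bounded and errors are independent of genotype, $n\gg\sqrt p$ is generically enough for the entire broad-sense heritability. The linear kernel suffices. The error distribution and the linkage disequilibrium may be unknown, and interactions of every order are allowed. The method expresses the genetic variance as a sum over the poles of the response to selection. Under a quantitative non-degeneracy condition, the minimax risk has exact order $\log\log(n/\sqrt p)/\log(n/\sqrt p)$. For every bounded link function of finitely many polygenic pathways, the estimator is consistent for almost every mean and covariance of the pathways. The threshold $\sqrt p$ cannot be lowered.

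## 1 Introduction

Narrow-sense heritability measures the additive part of genetic variation. Broad-sense heritability also counts dominance and epistasis. If the phenotype is $Y=g(\mathbf Z)+\epsilon$, where $\mathbf Z$ contains $p$ single nucleotide polymorphisms (SNPs) and $\epsilon$ is an independent error, the broad-sense heritability is
$$H^2=\frac{\operatorname{Var}[g(\mathbf Z)]}{\operatorname{Var}[g(\mathbf Z)]+\operatorname{Var}[\epsilon]}.$$
Bley, Lei, Zhou and Shen (2024) studied this model with bounded $g$ and i.i.d. errors. They substituted a kernel ridge regression fit for $g$ and derived asymptotic upper and lower bounds for the resulting ratio. The bounds do not meet, and the choice of kernel and the removal of bias were left open. We ask how many individuals are needed to estimate $H^2$ consistently in their model, and which kernel is needed.

The additive case is well understood. Moment estimators in the tradition of Haseman and Elston (1972) are consistent when $n/\sqrt p\to\infty$ and the genotype covariance is known (Dicker 2014; Verzelen and Gassiat 2018). This threshold is optimal. When linkage disequilibrium (LD) is unknown, the worst-case exponent of $p$ rises towards one as the required error decreases (Kong and Valiant 2018).

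Applied to the roughly $p^j$ interactions of order $j$, the same moment method needs $n\gg p^{j/2}$. Hivert et al. (2021) concluded that millions of unrelated individuals would be needed already for $j=2$. Another approach assumes that $g$ is a nonlinear function of a few additive scores, as in limiting pathway models (Zuk et al. 2012) and global epistasis (Otwinowski et al. 2018). Sawaya et al. (2024) estimate the link function of one score when $n$ is proportional to $p$. Damian et al. (2025) recover several scores from samples whose size is at least of order $p$.

We show that $H^2$ can be estimated at the additive threshold, without fitting $g$ or any interaction component. Some condition is necessary, because a function with independent random values at all genotypes looks like noise until two individuals share a genotype. Our condition, called *visibility*, is that no transform $e^{\theta g}$, $\theta\in\mathbb C$, has both zero mean and zero covariance with every SNP. We prove that visibility gives consistency when $n/\sqrt p\to\infty$, determine the minimax rate, and show that visibility is generic.

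Cancelling an unknown common convolution factor between channels without common zeros is the cross-relation method of blind channel identification (Xu et al. 1995). The closest statistical work is that of Gassiat, Le Corff and Lehéricy (2022). Under a related non-vanishing condition, they identify a signal of fixed dimension in unknown noise and obtain logarithmic rates by analytic continuation. Their setting would correspond to having an informative genetic covariate in hand. For a polygenic trait with $n=o(p)$, such a covariate generally cannot be learned, and we use only inner products of covariance vectors. We also use Hörmander's (1967) method for solving analytic Bézout equations.

Section 2 constructs the estimator and gives its risk bounds. Section 3 treats three families of genetic architectures, and Section 4 discusses limitations. Proofs are in Appendix A.

*Notations:* We write $i=\sqrt{-1}$. The product $\mathbf x^T\mathbf y$ is bilinear, also for complex vectors. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. Zeros and poles are counted with multiplicity. For a probability measure $\nu$, put $M_\nu(\theta)=\int e^{\theta x}\nu(dx)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $C_0$ below and may change between occurrences.

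## 2 Methodology

We observe $n\ge4$ independent copies $(\mathbf Z_j,Y_j)$ from the model
$$Y=G+\epsilon,\qquad G=g(\mathbf Z),\qquad \mathbf Z\in\{0,1,2\}^p .$$
Let $K(\mathbf z,\mathbf z')=\boldsymbol\Phi(\mathbf z)^T\boldsymbol\Phi(\mathbf z')$ be a kernel, and let $\boldsymbol\Sigma=\operatorname{Cov}[\boldsymbol\Phi(\mathbf Z)]$. The function $g$ need not belong to the reproducing kernel Hilbert space of $K$. We use three conditions.

- **(C1) (Independent Errors)** The error $\epsilon$ is independent of $\mathbf Z$ and has mean zero. For a known $C_0\ge10$, $\mathbb E\epsilon^4\le C_0$ and $\operatorname{Var}Y\ge1/C_0$.
- **(C2) (Bounded Genetic Values)** $|g|\le1$.
- **(C3) (Kernel Normalization)** $\|\boldsymbol\Sigma\|_{op}\le1$ and $\|\boldsymbol\Sigma\|_F^2\le d$ for a known $d\in[1,n^2]$.

Any known bound on $g$ gives (C2) after a change of units. The main example for (C3) is the linear kernel, divided by an upper bound on $\|\operatorname{Cov}\mathbf Z\|_{op}$, with $d=p$. For independent LD blocks of bounded size, this divisor is a constant.

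Let $\mu$ be the law of $G$, and define the entire functions
$$M(\theta)=M_\mu(\theta),\qquad \mathbf b(\theta)=\mathbb E\big[(\boldsymbol\Phi(\mathbf Z)-\mathbb E\boldsymbol\Phi(\mathbf Z))e^{\theta G}\big].$$
By (C2) and (C3), $|M(\theta)|$ and $\|\mathbf b(\theta)\|$ are at most $e^{|\operatorname{Re}\theta|}$. The *visibility* of the architecture at radius $r$ is
$$\kappa(r)=\min_{|\theta|\le r}\big(|M(\theta)|^2+\|\mathbf b(\theta)\|^2\big)^{1/2}\in[0,1].$$

For the linear kernel and real $\theta$, the ratio $\mathbf b/M$ is proportional to the change in allele frequencies under selection with fitness $e^{\theta G}$. Our starting point is that this response is unaffected by the errors and determines the total genetic variance. Put $t_0=C_0^{-1/4}$.

**Proposition 1.** *Under (C1) and (C2), for real $|s|\le t_0$,*
$$\frac{\operatorname{Cov}[\boldsymbol\Phi(\mathbf Z),e^{isY}]}{\mathbb Ee^{isY}}=\frac{\mathbf b(is)}{M(is)} .$$
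*If $\kappa(r)>0$ for every $r$, and $\theta_1,\theta_2,\dots$ are the poles of $\mathbf b/M$, then*
$$\operatorname{Var}G=-\sum_j\theta_j^{-2}.\tag{1}$$

The vector $\mathbf b$ has too many coordinates to be estimated, but its inner products are accessible. With $N=\lfloor n/2\rfloor$, set
$$\boldsymbol\xi_j(s)=\tfrac12\big(\boldsymbol\Phi(\mathbf Z_{2j})-\boldsymbol\Phi(\mathbf Z_{2j-1})\big)\big(e^{isY_{2j}}-e^{isY_{2j-1}}\big),\qquad j\le N,$$
$$\hat\Gamma(s,t)=\frac1{N(N-1)}\sum_{j\ne l}\boldsymbol\xi_j(s)^T\boldsymbol\xi_l(t),\qquad \hat\varphi(s)=\frac1n\sum_{j=1}^ne^{isY_j}.$$
These statistics use the genotypes only through the kernel matrix.

Let $k$ be the largest positive integer with $k^{4k}\le n/\sqrt d$. Thus $k\sim L/(4\log L)$ as $L=\log(n/\sqrt d)\to\infty$. A *candidate* is a pair $(\nu,R)$, where $\nu$ is a probability measure on $[-1,1]$ and $R$ is entire on $\mathbb C^2$ with $|R(\theta,\zeta)|\le e^{|\theta|+|\zeta|}$. It is *admissible* if
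$$\big\|M_\nu(is)M_\nu(it)\hat\Gamma(s,t)-R(is,it)\hat\varphi(s)\hat\varphi(t)\big\|_*\le k^{-k},\tag{2}$$
where $\|\cdot\|_*$ is the $L^2$ norm for the uniform probability on $[-t_0,t_0]^2$.

Condition (2) forces $M_\nu$ to cancel the poles of the response. To exclude superfluous zeros, we use the penalty
$$J(\nu)=\sum_{\theta:\,M_\nu(\theta)=0}|\theta|^{-2}.$$
Let $\hat\nu$ minimize $J$ over the admissible candidates, and let $s_Y^2$ be the sample variance of the phenotypes. The estimator is
$$\hat H^2=\min\{1,\operatorname{Var}(\hat\nu)/s_Y^2\}.\tag{3}$$
We set $\hat H^2=0$ if no candidate is admissible or $s_Y^2=0$. A measurable minimizer exists by Appendix A.1.

The analysis has three steps. The first extends (2) from a fixed square to a growing complex domain. For a candidate $(\nu,R)$, put
$$\Delta(\theta,\zeta)=M_\nu(\theta)M_\nu(\zeta)\,\mathbf b(\theta)^T\mathbf b(\zeta)-R(\theta,\zeta)M(\theta)M(\zeta).$$

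**Proposition 2.** *Under (C1)–(C3), the following holds with probability at least $1-Ck^{-2k}$. The pair $(\mu,\mathbf b(\theta)^T\mathbf b(\zeta))$ is admissible, and every admissible pair satisfies*
$$|\Delta(\theta,\zeta)|\le(C\rho/k)^k\qquad\text{whenever }|\theta|,|\zeta|\le\rho\text{ and }1\le\rho\le k/4 .$$

The second step shows that $M$ nearly divides $M_\nu$.

**Proposition 3.** *There is $C_1=C_1(C_0)\ge8$ with the following property. Suppose that $r\ge1$ and*
$$\kappa(r)\ge(C_1r/k)^{k/6}.\tag{4}$$
*On the event of Proposition 2, for every admissible $(\nu,R)$ there is a holomorphic function $\chi$ on $|\theta|<r$ such that*
$$\chi(0)=1,\qquad|M_\nu-\chi M|\le e^{-k/2}.\tag{5}$$

The third step shows that the penalty prevents $\chi$ from carrying variance.

**Proposition 4.** *Let $4\le r\le k$. If a probability measure $\nu$ on $[-1,1]$ satisfies (5) and $J(\nu)\le J(\mu)$, then $|\operatorname{Var}(\nu)-\operatorname{Var}G|\le C/r$.*

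These steps give the main risk bound.

**Theorem 5.** *Under (C1)–(C3), every $r\ge1$ satisfying (4) gives*
$$\mathbb E|\hat H^2-H^2|\le C/r .$$
*In particular, $\mathbb E|\hat H^2-H^2|\to0$ along every sequence of models with $n/\sqrt d\to\infty$ and $\liminf\kappa(r)>0$ for each fixed $r$.*

The estimator does not use $\kappa$, yet it is rate optimal over a whole scale of visibility classes. For $\gamma\ge1$ and $A\ge2$, let $\mathcal P(\gamma,A)$ consist of the models satisfying (C1)–(C3) with $\boldsymbol\Phi(\mathbf z)=\mathbf z$, $d=p$, and
$$\kappa(r)\ge\exp\{-A(1+r^\gamma)\}\qquad\text{for all }r\ge0 .$$

**Theorem 6.** *Suppose that $L=\log(n/\sqrt p)\ge3$ and $p\ge C_\gamma\log n$, with $C_\gamma$ sufficiently large. Then*
$$\inf_{\tilde H^2}\ \sup_{\mathcal P(\gamma,A)}\mathbb E|\tilde H^2-H^2|\ \asymp\ \begin{cases}(\log L)/L,&\gamma=1,\\ L^{-1/\gamma},&\gamma>1,\end{cases}$$
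*with constants depending only on $\gamma,A,C_0$. The infimum is over all estimators, and (3) attains the rate.*

## 3 Genetic Architectures

### 3.1 Scenario 1: Arbitrary Epistasis with a Few Random Genetic Values

Visibility with $\gamma=1$ holds with high probability as soon as five classes of genotypes have random genetic values.

**Theorem 7.** *Assume (C3), and let $0<\lambda\le1/2$. Let $\mathcal A_1,\dots,\mathcal A_5$ be disjoint sets of genotypes, each of probability at least $\lambda$. Suppose that two of the vectors $\mathbb E[\boldsymbol\Phi(\mathbf Z)\mid\mathbf Z\in\mathcal A_l]$ are at distance at least $\lambda$.*

*Outside these sets, let $g$ be any fixed function bounded by one. On $\mathcal A_l$, let $g=v_l$, where the $v_l$ are independent with densities at most $1/\lambda$ on $[-1,1]$. Then, with probability at least $1-\lambda$,*
$$\kappa(r)\ge\lambda^Ce^{-Cr}\qquad\text{for all }r\ge0 .$$
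*For every such $g$, (C1) and $\lambda\ge e^{-k}$ imply $\mathbb E|\hat H^2-H^2|\le C/k$.*

The sets may be defined by interactions of any order. For the linear kernel, the distance condition concerns the whole vector of allele frequencies, so differences of order $p^{-1/2}$ at each SNP suffice.

### 3.2 Scenario 2: Nonlinear Functions of Polygenic Pathways

Next, let the genetic value be $f(\mathbf S,U)$, where $\mathbf S\in\mathbb R^q$ collects additive pathway scores and $U$ represents any further genetic influence. The link $f$ is measurable and bounded by one. We assume the following.

- **(C4)** For every $\theta\in\mathbb C$, the function $\omega_\theta(\mathbf s)=\mathbb Ee^{\theta f(\mathbf s,U)}$ is not zero almost everywhere.

This is automatic when $f$ depends on $\mathbf s$ alone. It also holds for $f(s,U)=f_0(s+U)$ whenever $f_0$ has a limit at $-\infty$, since then $\omega_\theta(s)\to e^{\theta f_0(-\infty)}$.

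**Theorem 8.** *Fix $q$, $f$ and the law of $U$ satisfying (C4). For Lebesgue-almost every $\mathbf a\in\mathbb R^q$ and positive definite $\boldsymbol\Omega$, the following holds.*

*Consider any sequence of models satisfying (C1)–(C3) with scores $\mathbf S=\mathbf s_0+\mathbf B^T\boldsymbol\Phi(\mathbf Z)$ such that $\|\mathbf B\|_{op}=O(1)$ and*
$$(\mathbf S,G)\xrightarrow{d}\big(\mathbf S_*,f(\mathbf S_*,U)\big),\qquad \mathbf S_*\sim\mathcal N(\mathbf a,\boldsymbol\Omega)\text{ independent of }U .$$
*If $n/\sqrt d\to\infty$, then $\mathbb E|\hat H^2-H^2|\to0$.*

For $G=f(\mathbf S)$ with $f$ continuous almost everywhere, the convergence assumption is just a central limit theorem for the scores. The estimator knows neither $f$ nor $q$. With the linear kernel, the sample size condition is $n\gg\sqrt p$, and it cannot be weakened.

**Proposition 9.** *Let the SNPs be independent $\mathrm{Bin}(2,1/2)$ variables, let $\epsilon\sim\mathcal N(0,1)$, and let $G=f(\mathbf a+\mathbf B^T(\mathbf Z-\mathbf 1))$. Suppose that $|f|\le1$, that $f$ has bounded first and second derivatives, that the rows of $\mathbf B$ have norm $O(p^{-1/2})$, and that $\liminf H^2>0$.*

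*If $n=O(\sqrt p)$, no estimator is consistent both in the model with constant $g$ and the same phenotype law, and uniformly over the sign changes of the rows of $\mathbf B$.*

### 3.3 Scenario 3: Unbounded Monotone Links

Condition (C2) excludes purely additive polygenic traits. Their genetic values are asymptotically Gaussian, and a Gaussian factor contributes no zeros to (1). For monotone links, the size of the response determines this missing factor.

Suppose that the SNPs are independent and in Hardy–Weinberg equilibrium, with known minor allele frequencies bounded away from zero. Take $\boldsymbol\Phi(\mathbf Z)=\mathbf X$, the standardized genotypes. Let $G=f(\boldsymbol\beta^T\mathbf X)$, where $\|\boldsymbol\beta\|=1$ and $\max_j|\beta_j|\le\tau_p$ for a known sequence $\tau_p\to0$.

For a known $\Lambda$, let $\mathcal F$ be the class of nondecreasing $\Lambda$-Lipschitz functions $h$ with $|h(0)|\le\Lambda$. With $T\sim\mathcal N(0,1)$, put $M_h(\theta)=\mathbb Ee^{\theta h(T)}$ and $b_h(\theta)=\mathbb E[Te^{\theta h(T)}]$. Call $h$ *regular* if these two functions have no common zero.

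We modify (3) in three ways:

1. The candidates are the law of $h(T)$ and $R=b_h(\theta)b_h(\zeta)$, for $h\in\mathcal F$.
2. The tolerance in (2) is $\delta=(\sqrt p/n+\tau_p)^{1/4}$.
3. The penalty is $J_3(h)=\sum_{M_h(\theta)=0}|\theta|^{-3}$.

**Theorem 10.** *Under (C1), the modified estimator is consistent for every regular $f\in\mathcal F$ when $p\to\infty$ and $n/\sqrt p\to\infty$. Every affine function is regular. For every Lipschitz $f_0$, the function $s\mapsto f_0(a+\sqrt\Omega\,s)$ is regular for almost every $(a,\Omega)\in\mathbb R\times(0,\infty)$.*

This covers the linear link in the simulations of Bley et al. (2024). It also covers their link $\sin s+2s$, for almost every mean and variance of the score.

## 4 Discussion

With independent errors, consistent estimation of broad-sense heritability generically begins at the same sample size as that of narrow-sense heritability. The kernel does not have to represent the genetic function. It only has to detect each exponential transform of it that has mean zero.

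The results have three limitations.

First, they concern consistency and minimax order. The error decreases logarithmically, which Theorem 6 shows to be unavoidable over the stated classes. We provide no efficient algorithm for (3) and make no claim about accuracy at present biobank sizes.

Second, exact independence in (C1) is essential to the argument. Even a weak dependence of the error law on genotype can create poles, and the estimator would then count environmental variance as genetic.

Third, the exceptional parameters in Theorem 8 do occur. For an even link and a centered score, the limiting response along that score vanishes identically. We do not know a convergence rate in Theorems 8 and 10, nor whether regularity can be dropped from Theorem 10.

## Appendix A Proofs

Write $\langle u\rangle_t$ for the average of $u$ over the circle $|\theta|=t$. If $u$ is holomorphic with $u(0)=1$ and zeros $a_j$, Jensen's formula reads
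$$N_u(t):=\langle\log|u|\rangle_t=\sum_{|a_j|<t}\log(t/|a_j|)\ge0 .$$
Thus $u$ has at most $N_u(et)$ zeros in $|\theta|\le t$. For a probability measure $\nu$ on $[-1,1]$, the function $M_\nu$ therefore has at most $et$ zeros there, and
$$\sum_{M_\nu(\theta)=0,\ |\theta|\ge\rho}|\theta|^{-2}\le\frac{2e}\rho .\tag{A1}$$
Taking real parts also gives
$$|M_\nu(\theta)|\ge e^{-|\theta|}\cos1\qquad\text{if }|\operatorname{Im}\theta|\le1 .\tag{A2}$$

**Lemma A.** *Let $r\ge4$ and $\rho=r/4$. Let $u$ be holomorphic on $|\theta|<r$, with $u(0)=1$ and $|u(\theta)|\le2e^{|\theta|}$. Let $a_j$ be its zeros in $|\theta|<\rho$, and put $I(u)=\sum|a_j|^{-2}$. Then*
$$\Big|(\log u)''(0)+\sum a_j^{-2}\Big|\le\frac Cr,\qquad 0\le I(u)-4\int_0^\rho\frac{N_u(t)}{t^3}\,dt\le\frac Cr .$$

*Proof.* The number $n_0$ of these zeros is at most $C\rho$. Since $N_u(\rho)\ge0$, we have $\langle|\log|u||\rangle_\rho\le2\langle\log^+|u|\rangle_\rho\le C\rho$. Differentiating the Poisson–Jensen formula twice at zero gives
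$$(\log u)''(0)=4\big\langle\theta^{-2}\log|u|\big\rangle_\rho-\sum a_j^{-2}+\rho^{-4}\sum\bar a_j^{\,2},$$
which proves the first bound. Integrating Jensen's formula shows that the difference in the second bound equals $\rho^{-2}(n_0+2N_u(\rho))$. ∎

### A.1 Proof of Proposition 1

Let $\varphi_\epsilon(s)=\mathbb Ee^{is\epsilon}$. For $|s|\le t_0$,
$$|\varphi_\epsilon(s)|\ge1-s^2\mathbb E\epsilon^2/2\ge1/2 .\tag{A3}$$
By independence, the numerator and denominator in the first assertion are $\mathbf b(is)\varphi_\epsilon(s)$ and $M(is)\varphi_\epsilon(s)$. The latter is nonzero by (A2) and (A3).

If $\kappa(r)>0$ for all $r$, the poles of $\mathbf b/M$ are exactly the zeros of $M$, with the same multiplicities. Since $(\log M)''(0)=\operatorname{Var}G$, letting $r\to\infty$ in Lemma A proves (1). ∎

The candidates form a compact metric space under weak convergence of $\nu$ and locally uniform convergence of $R$. The left side of (2) is continuous on this space. So is $J$, by Hurwitz's theorem and (A1). Hence a minimizer exists and can be selected measurably.

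### A.2 Proof of Proposition 2

*Sampling error.* We have $\mathbb E\boldsymbol\xi_1(s)=\mathbf b(is)\varphi_\epsilon(s)$, which has norm at most one. The vector $\boldsymbol\xi_1(s)$ is a scalar of modulus at most one times a real vector with second moment matrix $2\boldsymbol\Sigma$. Therefore
$$\mathbb E|\boldsymbol\xi_1(s)^T\boldsymbol\xi_2(t)|^2\le4d,\qquad \mathbb E|\boldsymbol\xi_1(s)^T\mathbb E\boldsymbol\xi_2(t)|^2\le2 .$$
Put $\Gamma=\mathbb E\hat\Gamma$ and $\varphi=\mathbb E\hat\varphi$. The Hoeffding decomposition gives
$$\mathbb E\|\hat\Gamma-\Gamma\|_*^2+\mathbb E\|\hat\varphi\otimes\hat\varphi-\varphi\otimes\varphi\|_*^2\le C\Big(\frac1n+\frac d{n^2}\Big)\le\frac{C\sqrt d}n .\tag{A4}$$
With probability at least $1-Ck^{-2k}$, both norms are at most $k^{-k}/2$. On this event the true pair is admissible.

Replacing the statistics in (2) by $\Gamma$ and $\varphi$ turns the expression inside the norm into $\varphi_\epsilon(s)\varphi_\epsilon(t)\Delta(is,it)$. Since $|R(is,it)|\le e^2$, (A3) shows that every admissible pair has $\|\Delta(is,it)\|_*\le24k^{-k}$.

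*Continuation.* We have $|\Delta(\theta,\zeta)|\le2e^{2|\theta|+2|\zeta|}$. By Cauchy's estimate at radius $k$, each Taylor coefficient of total degree $m$ is at most $2e^{4k}k^{-m}$ in modulus. Let $P$ be the Taylor polynomial of total degree less than $k$. For $|\theta|,|\zeta|\le\rho\le k/4$,
$$|\Delta-P|\le2e^{4k}\sum_{m\ge k}(m+1)(\rho/k)^m\le4(2e^4\rho/k)^k .$$
Taking $\rho=1$ gives $\|P(is,it)\|_*\le(C/k)^k$.

Expand $P(is,it)$ in products $\mathcal L_j(s/t_0)\mathcal L_l(t/t_0)$, $j+l<k$, of orthonormal Legendre polynomials. Each coefficient is at most $(C/k)^k$ in modulus. Laplace's integral formula gives $|\mathcal L_j(z)|\le\sqrt{2j+1}\,(2|z|+1)^j$ for complex $z$. Hence $|P|\le(C\rho/k)^k$ for $|\theta|,|\zeta|\le\rho$ and $\rho\ge1$. Adding the remainder finishes the proof. ∎

### A.3 Proof of Proposition 3

Since $\kappa\le1$, condition (4) implies $r\le k/C_1$.

*Step 1: a non-vanishing vector.* Let $\mathbb H=\mathbb C\oplus L^2(\{|\zeta|=2r\})$, where the circle carries the uniform probability. We use its bilinear pairing $x^Ty$. Define the entire $\mathbb H$-valued function
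$$F(\theta)=\big(M(\theta),\ M_\nu v_\theta\big),\qquad v_\theta(\zeta)=\mathbf b(\theta)^T\mathbf b(\zeta).$$
On $|\theta|\le r$, both $\|F\|$ and $\|F'\|$ are at most $e^{Cr}$.

Fix $|\theta|\le r$. Let $\Pi\le3$ be the Poisson kernel of the circle at the point $\bar\theta$. Jensen's formula gives $\langle\log^-|M_\nu|\rangle_{2r}\le\langle\log^+|M_\nu|\rangle_{2r}\le2r$. By subharmonicity of $\log|v_\theta|$ and concavity of the logarithm,
$$\log\|\mathbf b(\theta)\|^2=\log|v_\theta(\bar\theta)|\le\langle\Pi\log|M_\nu v_\theta|\rangle_{2r}+6r\le\log\big(\sqrt3\,\|M_\nu v_\theta\|\big)+6r .$$
Either $|M(\theta)|^2$ or $\|\mathbf b(\theta)\|^2$ is at least $\kappa(r)^2/2$. Thus $\|F(\theta)\|\ge e^{-Cr}\kappa(r)^2$.

*Step 2: a Bézout identity.* Following Hörmander (1967), put $u=\bar F/\|F\|^2$. Then $u^TF=1$ and $(\bar\partial u)^TF=0$. Also $\|u\|=1/\|F\|$ and $\|\bar\partial u\|\le2\|F'\|/\|F\|^2$.

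The antisymmetric operator $W=(\bar\partial u)u^T-u(\bar\partial u)^T$ satisfies $WF=\bar\partial u$ and $\|W\|_{op}\le e^{Cr}\kappa(r)^{-6}$. Its Cauchy transform
$$V(\theta)=\frac1\pi\int_{|z|\le r}\frac{W(z)}{\theta-z}\,d\mathrm{Area}(z)$$
is antisymmetric, satisfies $\bar\partial V=W$ in the open disc, and has norm at most $2r\sup\|W\|_{op}$. Consequently $\Psi=u-VF$ is holomorphic, and
$$\Psi^TF=1,\qquad\|\Psi\|\le e^{Cr}\kappa(r)^{-6}.$$

*Step 3: division.* Put $\tilde F(\theta)=(M_\nu(\theta),\,R(\theta,\cdot)M(\cdot))$. By the definition of $\Delta$,
$$M_\nu(\theta)F(\theta)=M(\theta)\tilde F(\theta)+(0,\Delta(\theta,\cdot)).$$
Pair this identity with $\Psi$, and set $\chi_0=\Psi^T\tilde F$. Proposition 2 with $\rho=2r$, followed by (4), gives
$$|M_\nu-\chi_0M|\le e^{Cr}\kappa(r)^{-6}(Cr/k)^k\le(Ce^C/C_1)^k\le e^{-k}$$
when $C_1$ is large. In particular $|\chi_0(0)-1|\le e^{-k}$. For $\chi=\chi_0/\chi_0(0)$ we obtain $|M_\nu-\chi M|\le4e^{r-k}\le e^{-k/2}$, because $k\ge8r\ge8$. ∎

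### A.4 Proof of Proposition 4

We first show that
$$\langle|M_\nu|^{-\alpha}\rangle_t\le C\qquad\text{for }t\ge1\text{ and }\alpha=1/(12t).\tag{A5}$$
In the disc of radius $2t$, factor $M_\nu$ into a Blaschke product with zeros $a_1,\dots,a_m$ and a zero-free function $u_0$. Then $m\le6t$, $|u_0|\le e^{2t}$ and $|u_0(0)|\ge1$.

On $|\theta|=t$, Harnack's inequality gives $|u_0|\ge e^{-4t}$. The Blaschke factor for $a_j$ has modulus at least $|\theta-a_j|/(3t)$ there, and this number is at most one. Since $m\alpha\le1/2$, Hölder's inequality bounds the left side of (A5) by
$$e^{1/3}\sup_{|a|\le2t}\big\langle(3t/|\theta-a|)^{1/2}\big\rangle_t\le C .$$

Now put $h=\chi M$. Lemma A applies to $h$, $M_\nu$ and $M$. By (A2) and (5), neither $h$ nor $M_\nu$ vanishes on the closed unit disc. For $1\le t<r$, (A5) and the inequality $\log(1+x)\le x^\alpha/\alpha$ give
$$N_h(t)-N_{M_\nu}(t)\le\big\langle\log(1+e^{-k/2}/|M_\nu|)\big\rangle_t\le Ct\,e^{-k/(24t)} .$$
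We have $\int_1^\infty t^{-2}e^{-k/(24t)}dt\le24/k$. The second part of Lemma A and (A1) therefore yield
$$I(h)\le J(\nu)+C/r\le J(\mu)+C/r\le I(M)+C/r .$$

The zeros of $h$ are those of $M$ together with those of $\chi$. So the zeros $a$ of $\chi$ in $|\theta|<r/4$ satisfy $\sum|a|^{-2}\le C/r$. The first part of Lemma A now gives
$$|(\log h)''(0)-\operatorname{Var}G|\le C/r .$$
Finally, (5) and Cauchy's estimate on the unit circle give $|(\log h)''(0)-\operatorname{Var}(\nu)|\le Ce^{-k/2}$. ∎

### A.5 Proof of Theorem 5

The bound is trivial for $r<4$. Otherwise, on the event of Proposition 2 the true pair is admissible, so $J(\hat\nu)\le J(\mu)$. Propositions 3 and 4 give $|\operatorname{Var}(\hat\nu)-\operatorname{Var}G|\le C/r$. On this event,
$$|\hat H^2-H^2|\le C_0\big(|\operatorname{Var}(\hat\nu)-\operatorname{Var}G|+2|s_Y^2-\operatorname{Var}Y|\big).$$
We have $\mathbb E|s_Y^2-\operatorname{Var}Y|\le C/\sqrt n$, and the complementary event has probability at most $Ck^{-2k}$. Both quantities are at most $C/r$, since $r\le k\le\sqrt n$.

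For the last assertion, fix $r$. Condition (4) eventually holds because $k\to\infty$. Then let $r\to\infty$. ∎

### A.6 Proof of Theorem 6

For the upper bound, recall that $k\asymp L/\log L$. If $\gamma=1$, condition (4) holds for $r=ck$ with $c$ small. If $\gamma>1$, take $r=cL^{1/\gamma}$ with $c\le1$. For large $L$, the quantity $k\log(k/(C_1r))$ is at least a constant multiple of $L$, so (4) holds when $c$ is small. For bounded $L$, the upper bound is trivial.

For the lower bound, let the SNPs be independent $\mathrm{Bin}(2,1/2)$ variables, and put $\mathbf X=\mathbf Z-\mathbf 1$.

**Lemma B.** *Suppose that a law of $(\mathbf X,Y)$ has density $\ell(\mathbf x,\cdot)=\Theta(\mathbf B^T\mathbf x)$ relative to the product $Q_0$ of its marginals. Suppose that the rows of $\mathbf B$ have norm at most $p^{-1/2}$, and that $\Theta:\mathbb R^q\to L^2(P_Y)$ has first and second directional derivatives bounded by $D$. Let $Q_\sigma$ have density $\ell_\sigma(\mathbf x,y)=\ell((\sigma_jx_j)_j,y)$, with $\sigma$ uniform on $\{\pm1\}^p$. Then*
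$$1+\chi^2\big(\mathbb E_\sigma Q_\sigma^{\otimes n}\,\|\,Q_0^{\otimes n}\big)\le\exp\{D^2n/p+D^4n^2/p\}.$$

*Proof.* The left side equals $\mathbb E_\sigma(1+w(\sigma))^n\le\mathbb E_\sigma e^{nw(\sigma)}$, where $1+w(\sigma)=\int\ell\,\ell_\sigma\,dQ_0\ge0$.

Taking the odd part in $x_j$ is an orthogonal projection that commutes with sign changes. The odd part of $\ell$ has norm at most $D/\sqrt p$. Thus flipping $\sigma_j$ changes $w$ by at most $2D^2/p$. The bounded differences inequality gives $\mathbb Ee^{n(w-\mathbb Ew)}\le\exp\{D^4n^2/(2p)\}$.

Moreover, $\mathbb Ew=\|\bar\ell-1\|^2$, where $\bar\ell=\mathbb E_\sigma\ell_\sigma$ depends on $\mathbf x$ only through the $|x_j|$. Changing $|x_j|$ from zero to one changes $\bar\ell$ by an average of second differences, of $L^2(P_Y)$ norm at most $D/(2p)$. The Efron–Stein inequality gives $\mathbb Ew\le D^2/p$. ∎

*Construction.* Let $m$ be the least positive integer with $2m^\gamma+m\log m\ge L+5$. Then $m\lesssim\min\{L^{1/\gamma},L/\log L\}$. Put $\eta=e^{-m^\gamma}$. If $C_\gamma$ is large, then
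$$2^{-p/4}\le e^{-2m^\gamma}/8,\qquad2(m+1)2^{-p/4}\le0.1,\qquad n^2(3/8)^p\le0.1 .\tag{A6}$$

Let $W$ be the average of $m$ independent uniform signs, and let $\pi$ be its law. The product of the signs is a function $\tau(W)$ of $W$, and
$$\mathbb Ee^{\theta W}=\cosh^m(\theta/m),\qquad\mathbb E[\tau(W)e^{\theta W}]=\sinh^m(\theta/m).$$

Under the null model, $g=0$ and $\epsilon\sim\pi*\mathcal N(0,1)$. Here $H^2=0$, $\kappa\equiv1$ and $\mathbb E\epsilon^4\le10$.

Under the alternative, $\epsilon\sim\mathcal N(0,1)$. Draw uniform signs $\sigma$, and put $T(\mathbf z)=\sigma^T(\mathbf z-\mathbf 1)/\sqrt p$. Independently for every genotype $\mathbf z$, draw $g(\mathbf z)$ from
$$\{1+\eta\,\tau(w)\sin T(\mathbf z)\}\,\pi(dw).$$

*The alternative is visible.* By symmetry $\mathbb E\sin T=0$. Also $c_p:=\mathbb E[T\sin T]\ge\mathbb ET^2-\mathbb ET^4/6\ge3/8$.

Fix $\sigma$ and one of the $m+1$ values $w$. As functions of the random $g$, the quantities $\mathbb P(G=w)$ and $\mathbb E[T\,1\{G=w\}]$ have means $\pi(w)$ and $\eta c_p\tau(w)\pi(w)$. Their variances are at most $2^{-p}$, the largest probability of a genotype. By Mark's inequality in its usual first-moment form (Markov's inequality) and (A6), with probability at least $0.9$ the sum of all $2(m+1)$ absolute deviations is at most $2^{-p/4}$. Call such a draw good.

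For a good draw and $|\theta|\le m$, the inequality $|\cosh z|\ge\cos|z|\ge e^{-|z|}$ for $|z|\le1$ gives
$$|M(\theta)|\ge e^{-|\theta|}-2^{-p/4}e^m\ge e^{-|\theta|}/2 .$$
For arbitrary $\theta$, we use $|\cosh z|+|\sinh z|\ge e^{|\operatorname{Re}z|}$ and $\|\mathbf b(\theta)\|\ge|\mathbb E[Te^{\theta G}]|$ to get
$$|M(\theta)|+\|\mathbf b(\theta)\|\ge\big(\tfrac38\eta2^{-m}-2^{-p/4}\big)e^{|\operatorname{Re}\theta|}\ge\eta2^{-m}/4 .$$
Apply the first bound for $r\le m$ and the second for $r>m$. This gives $\kappa(r)\ge\exp\{-2(1+r^\gamma)\}$, so the model lies in $\mathcal P(\gamma,A)$. A good draw also has $\operatorname{Var}G\ge1/m-2\cdot2^{-p/4}\ge1/(2m)$. Hence $H^2\ge1/(4m)$.

*The hypotheses are close.* Some genotype is repeated in the sample with probability at most $n^2(3/8)^p\le0.1$. Off this event, the alternative law of the data coincides with $\mathbb E_\sigma Q_\sigma^{\otimes n}$, where
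$$\Theta(s)(y)=1+\eta\,\psi(y)\sin s,\qquad\psi(y)=\mathbb E[\tau(W)\mid W+\epsilon=y].$$
Let $\phi$ be the standard normal density. Jensen's inequality gives $\pi*\phi\ge e^{-1/2}\phi$, so
$$\|\psi\|^2=\int\frac{((\tau\pi)*\phi)^2}{\pi*\phi}\le e^{1/2}\iint e^{ww'}\tau(w)\tau(w')\,d\pi\,d\pi\le e^{1/2}\sinh^m(1/m)\le2m^{-m}.$$
Lemma B therefore applies with $D^2\le2e^{-5}\sqrt p/n$. It bounds the total variation distance between this mixture and the null by $0.1$.

After accounting for repeated genotypes and conditioning the prior on a good draw, the distance is at most $0.3$. The heritabilities differ by at least $1/(4m)$. Le Cam's method gives risk at least $c/m$. ∎

### A.7 Proof of Theorem 7

At the cost of a factor $(2/\lambda)^5$ in probabilities, we may take the $v_l$ uniform on $[-1,1]$.

Let $\mathbf e$ be the unit vector along the difference of the two separated means. Put $\pi_l=\mathbb P(\mathbf Z\in\mathcal A_l)$ and $s_l=\mathbb E[\mathbf e^T(\boldsymbol\Phi-\mathbb E\boldsymbol\Phi)\mid\mathbf Z\in\mathcal A_l]$. By (C3), $|s_l|\le\lambda^{-1/2}$. Each $s_l$ is at least $\lambda/2$ away from the largest or the smallest of the five. After relabeling, we may therefore assume that $|s_l-s_4|\ge\lambda/2$ for $l=1,2,3$.

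Fix $r\ge1$ and $\theta$ with $|\theta|\le r$ and $|\operatorname{Im}\theta|\ge1$. For uniform $v$ and $\zeta\ne0$, we claim that
$$\sup_z\mathbb P(|e^{\theta v}-z|\le x)\le e^{Cr}x,\qquad\big|\mathbb E\exp\{i\operatorname{Re}(\bar\zeta e^{\theta v})\}\big|\le e^{Cr}|\zeta|^{-1/2}.\tag{A7}$$
The first bound holds because $|e^{\theta v}-e^{\theta v'}|\ge e^{-r}|v-v'|/2$ whenever $|v-v'|\le1/(2r)$.

For the second, put $P(v)=\operatorname{Re}(\bar\zeta e^{\theta v})$ and $y=\theta\bar\zeta e^{\theta v}$. Then $P'=\operatorname{Re}y$ and $P''=\operatorname{Re}\theta\operatorname{Re}y-\operatorname{Im}\theta\operatorname{Im}y$. Hence $\max(|P'|,|P''|)\ge e^{-Cr}|\zeta|$. The functions $P''$ and $P'\pm P''$ have at most $Cr$ zeros in $[-1,1]$. Between these zeros, $P'$ is monotone and one of the two derivatives dominates throughout. Van der Corput's first and second derivative tests prove the claim.

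Condition on $v_5$. Then
$$\mathbf e^T\mathbf b(\theta)-s_4M(\theta)=\sum_{l=1}^3\pi_l(s_l-s_4)e^{\theta v_l}+\text{constant},$$
which does not involve $v_4$. Esseen's inequality bounds the probability that a planar random vector lies in a disc of radius $x$ by $Cx^2$ times the integral, over $|\zeta|\le1/x$, of the modulus of its characteristic function. By (A7), the displayed variable thus has modulus at most $x$ with probability at most $\lambda^{-C}e^{Cr}x^{3/2}$.

Given all values except $v_4$, the first bound in (A7) gives $\mathbb P(|M(\theta)|\le x)\le e^{Cr}x/\lambda$. Combining the two estimates,
$$\mathbb P\big(|M(\theta)|^2+\|\mathbf b(\theta)\|^2\le4x^2\big)\le\lambda^{-C}e^{Cr}x^{5/2}.$$

The map $(M,\mathbf b)$ is $2e^r$-Lipschitz on $|\theta|\le r$. For $x<e^{-r}\cos1$, the strip $|\operatorname{Im}\theta|\le1$ is handled by (A2). The rest of the disc has a net of mesh $xe^{-r}/2$ with at most $e^{Cr}x^{-2}$ points. Thus
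$$\mathbb P(\kappa(r)\le x)\le\lambda^{-C}e^{Cr}x^{1/2}.$$
Take $x=(\lambda^{C+1}e^{-(C+1)r})^2$ and sum over the positive integers $r$. Since $\kappa$ is nonincreasing, the first assertion follows.

If $\lambda\ge e^{-k}$, then $\kappa(r)\ge e^{-Ck}$ for $r\le k$. So (4) holds with $r=ck$, and Theorem 5 applies. ∎

### A.8 Proof of Theorem 8

Define
$$u(\theta,\mathbf a,\boldsymbol\Omega)=\int\omega_\theta(\mathbf s)\,\frac{\exp\{-(\mathbf s-\mathbf a)^T\boldsymbol\Omega^{-1}(\mathbf s-\mathbf a)/2\}}{\det(2\pi\boldsymbol\Omega)^{1/2}}\,d\mathbf s .$$

**Lemma C.** *Assume (C4) and $|f(\mathbf s,U)|\le C(1+\|\mathbf s\|)$. For almost every real $(\mathbf a,\boldsymbol\Omega)$, no $\theta\in\mathbb C$ satisfies both $u=0$ and $\nabla_{\mathbf a}u=0$.*

*Proof.* Allow $\mathbf a$ to be complex and $\boldsymbol\Omega$ to be complex symmetric with positive definite real part. Then $\operatorname{Re}(\boldsymbol\Omega^{-1})$ is also positive definite. So $u$ is holomorphic on a convex domain in $\mathbb C^{1+m}$, where $m=q+q(q+1)/2$. It equals one at $\theta=0$ and satisfies the heat equations
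$$2\,\partial u/\partial\Omega_{jj}=\partial^2u/\partial a_j^2,\qquad j=1,\dots,q.\tag{A8}$$

We claim that the analytic set $\mathcal Z=\{u=0,\ \nabla_{\mathbf a}u=0\}$ contains no hypersurface. Suppose that it does. Near a generic point of that hypersurface, write it as $\{v=0\}$ with $dv\ne0$. Write $u=v^lu_1$, where $l\ge1$ and $u_1$ does not vanish.

If $l=1$, the condition $\nabla_{\mathbf a}u=0$ gives $\nabla_{\mathbf a}v=0$ on $\{v=0\}$. If $l\ge2$, the left side of (A8) is divisible by $v^{l-1}$, while the right side equals
$$l(l-1)v^{l-2}(\partial v/\partial a_j)^2u_1$$
modulo $v^{l-1}$. So again $\nabla_{\mathbf a}v=0$ on $\{v=0\}$.

All coordinate fields $\partial/\partial a_j$ are therefore tangent to the hypersurface. It follows that, for some $(\theta_0,\boldsymbol\Omega_0)$, the entire function $u(\theta_0,\cdot,\boldsymbol\Omega_0)$ vanishes on an open set, and hence everywhere. Taking $\mathbf a=i\boldsymbol\Omega_0\mathbf x$ with $\mathbf x\in\mathbb R^q$ shows that the integrable function
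$$\omega_{\theta_0}(\mathbf s)\exp\{-\mathbf s^T\boldsymbol\Omega_0^{-1}\mathbf s/2\}$$
has zero Fourier transform. This contradicts (C4) and proves the claim.

Thus $\mathcal Z$ is a countable union of complex manifolds of dimension at most $m-1$. Its projection to the coordinates $(\mathbf a,\boldsymbol\Omega)$ is covered by countably many complex submanifolds of $\mathbb C^m$ of dimension at most $m-1$. To see this, apply the constant rank theorem where the projection has maximal rank, and use induction on dimension for the remaining analytic subset. Each of these submanifolds lies locally in the zero set of a nonzero holomorphic function. Such a zero set meets $\mathbb R^m$ in a Lebesgue-null set. ∎

Fix $(\mathbf a,\boldsymbol\Omega)$ outside the null set of Lemma C. By (C3), the scores $\mathbf S$ have bounded covariance matrices. They converge in distribution, so they are uniformly integrable. Therefore
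$$M(\theta)\to u(\theta,\mathbf a,\boldsymbol\Omega),\qquad\mathbf B^T\mathbf b(\theta)=\operatorname{Cov}[\mathbf S,e^{\theta G}]\to\boldsymbol\Omega\nabla_{\mathbf a}u(\theta,\mathbf a,\boldsymbol\Omega).$$
By Vitali's theorem, the convergence is locally uniform in $\theta$. The limits have no common zero, and $\|\mathbf B\|_{op}=O(1)$. Hence $\liminf\kappa(r)>0$ for every $r$, and Theorem 5 applies. ∎

### A.9 Proof of Proposition 9

After rescaling the argument of $f$, we may assume that the rows of $\mathbf B$ have norm at most $p^{-1/2}$. Apply Lemma B with
$$\Theta(\mathbf s)(y)=\phi(y-f(\mathbf a+\mathbf s))/p_Y(y),$$
where $p_Y$ is the phenotype density. Since $|f|\le1$, we have $p_Y(y)\ge\phi(|y|+1)$. The derivative bounds on $f$ then give $D=O(1)$. The chi-squared divergence is therefore bounded when $n=O(\sqrt p)$.

By the Cauchy–Schwarz inequality, an estimator that tends to zero in probability under $Q_0^{\otimes n}$ also does so under the mixture over signs. Every model in that mixture has the same $H^2$, which is bounded away from zero. ∎

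### A.10 Proof of Theorem 10

For affine $h$, the function $M_h$ has no zeros. The assertion about almost every $(a,\Omega)$ is Lemma C with $q=1$. It remains to prove consistency. Constants may now depend on $\Lambda$ and on the lower bound for the allele frequencies.

*Step 1: normal approximation.* Put $S=\boldsymbol\beta^T\mathbf X$. The Wasserstein form of the Berry–Esseen theorem bounds $|\mathbb Ev(S)-\mathbb Ev(T)|$ by $C\operatorname{Lip}(v)\sum_j|\beta_j|^3\le C\operatorname{Lip}(v)\tau_p$.

Take $v=e^{isf}$ with $|s|\le1$. For $x>0$, smooth $v$ to obtain $v_x$ with $|v-v_x|\le Cx$ and $|v_x''|\le C/x$. Bessel's inequality gives $\|\mathbb E[\mathbf X(v-v_x)(S)]\|\le Cx$. Taylor expansion in $X_j$ gives
$$\mathbb E[X_jv_x(S)]=\beta_j\mathbb Ev_x'(S)+O(\beta_j^2/x).$$
Gaussian integration by parts gives $\mathbb Ev_x'(S)=\mathbb E[Tv(T)]+O(x+\tau_p/x)$. Choosing $x=\sqrt{\tau_p}$ yields
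$$|M(is)-M_f(is)|+\|\mathbf b(is)-\boldsymbol\beta\,b_f(is)\|\le C\sqrt{\tau_p}.$$

The proof of (A4) did not use (C2). Thus the sampling and approximation errors are both $O_P(\delta^2)$. With probability tending to one, $f$ is admissible, and by (A3) every admissible $h$ satisfies
$$\big\|(M_hb_f)(is)\,(M_hb_f)(it)-(M_fb_h)(is)\,(M_fb_h)(it)\big\|_*\le C\delta .\tag{A9}$$

*Step 2: compactness.* The class $\mathcal F$ is compact under locally uniform convergence. The bound $|M_h(\theta)|\le Ce^{C|\theta|^2}$ shows that $M_h$ has at most $C(1+t^2)$ zeros in $|\theta|\le t$. By Hurwitz's theorem, $J_3$ is continuous on $\mathcal F$. So are $\operatorname{Var}h(T)$ and the left side of (A9).

Also $\operatorname{Var}f(S)\to\operatorname{Var}f(T)$, and $s_Y^2-\operatorname{Var}Y\to0$ in probability. It therefore suffices to prove that $\operatorname{Var}h(T)=\operatorname{Var}f(T)$ whenever the left side of (A9) is zero and $J_3(h)\le J_3(f)$.

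*Step 3: identification.* For such an $h$, analytic continuation gives $M_hb_f=\pm M_fb_h$. Differentiating at zero gives $\mathbb E[Tf(T)]=\pm\mathbb E[Th(T)]$. Both expectations are nonnegative, so they are equal.

Since $f$ is regular, every zero of $M_f$ is a zero of $M_h$ of at least the same multiplicity. The inequality $J_3(h)\le J_3(f)$ excludes any further zeros. Hadamard's factorization theorem now gives
$$M_h(\theta)=M_f(\theta)\exp\{a\theta+w\theta^2/2\}$$
for real $a$ and $w$.

Suppose that $w>0$. Then $h(T)$ has the law of $f(T)+a+\sqrt w\,T'$, where $T'$ is an independent standard normal variable. Because $h$ is nondecreasing, the pair $(T,h(T))$ maximizes covariance among all couplings of its marginals. Hence
$$\mathbb E[Th(T)]\ge\max_\alpha\mathbb E\big[(T\cos\alpha+T'\sin\alpha)(f(T)+\sqrt w\,T')\big]=\big\{(\mathbb E[Tf(T)])^2+w\big\}^{1/2}.$$
This contradicts the equality of the two expectations. Exchanging $f$ and $h$ excludes $w<0$. Thus $w=0$, and the variances agree. ∎
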